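# A Short Proof of Class Prior Identifiability with Biased Positives

Claude

*Autonomous unpublished manuscript*

## Abstract

In positive-unlabeled learning, the labeled sample may weight the subpopulations of the positive class incorrectly. Jain, Delano, Sharma, and Radivojac (2020) showed that the class prior remains identifiable if these subpopulations have disjoint supports and the negatives are irreducible with respect to each of them. We give a short, self-contained proof of all four statements of their theorem. We assign to every density an explicit number between zero and one and compute how it changes under mixing. This one identity describes the families in the theorem, the set of feasible priors, and the unique irreducible parametrization. It also yields the formulas behind their estimation algorithm. The argument needs no auxiliary lemmas, induction, or limits along sequences.

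## Introduction

Class prior estimation asks what fraction of an unlabeled population is positive when only positives have been labeled (Elkan and Noto 2008). For a representative positive sample, the answer is unique under an irreducibility condition (Blanchard, Lee, and Scott 2010; Jain et al. 2016). Jain et al. (2020) extended this theory to labeled and true positives that are different mixtures of the same $K$ kernels. The proof of their main result, Theorem 1, is the only proof of the full statement that we know. It relies on four lemmas, three of which invoke a further lemma of Jain et al. (2016). Existence is obtained by removing the kernels one at a time. Uniqueness and maximality are obtained by separate contradictions along sequences on which a density ratio tends to zero.

The ingredients of our proof have clear precedents. The largest proportion of one density in another is the essential infimum of their ratio (Blanchard, Lee, and Scott 2010; Scott, Blanchard, and Handy 2013). For a single kernel, our mixing identity appears in Jain et al. (2016) and Patra and Sen (2016), and Zhu et al. (2023) derive it by the substitution used below. Sanderson and Scott (2014) recover the weights of several known classes by solving one single-kernel problem for each, assuming that a suitably irreducible decomposition exists; see also Garg, Balakrishnan, and Lipton (2022). Our uniqueness step uses the same idea. The largest total proportion of several components was studied by Blanchard and Scott (2014) and Katz-Samuels, Blanchard, and Scott (2019), in a setting where the maximizer need not be unique. Finally, our formula for the prior is a rescaled form of Theorem 2 of Jain et al. (2020).

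What we add is a change in the order of the argument. We take the formula for the prior as a *definition*, valid for every density, before any decomposition is known to exist. Existence, uniqueness, and maximality then follow from a single calculation. None of the results above is assumed in the proof.

The Background section fixes conventions. The Theoretical Framework section states and proves the theorem, and Estimation Formulas deduces the result on which the algorithm of Jain et al. (2020) rests. The last section compares the two proofs.

## Background

All densities are probability densities with respect to a fixed measure on an input space $\mathcal X$, and $\mathcal P_{\mathcal X}$ denotes the set of them. A density stands for its distribution, so equalities and inequalities hold almost everywhere. We write $\mathrm{Supp}(\phi)=\{x:\phi(x)>0\}$. Unlabeled examples have density

$$f=\alpha f_1+(1-\alpha)f_0, \tag{1}$$

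where $\alpha$ is the class prior and $f_1$ and $f_0$ are the densities of the positives and negatives.

For densities $h$ and $\phi$, let

$$a_h^{\phi}=\operatorname*{ess\,inf}_{\mathrm{Supp}(\phi)}\frac{h}{\phi}, \tag{2}$$

that is, the largest constant $a$ with $a\phi\le h$. Integrating this inequality shows that $a_h^\phi\in[0,1]$. Equation 2 agrees with the usual definition of $a_h^\phi$ as the largest weight of $\phi$ in a mixture equal to $h$. Indeed, for $a<1$, the inequality $a\phi\le h$ says that $(h-a\phi)/(1-a)$ is a density, and for $a=1$ it says that $h=\phi$.

## Theoretical Framework

### Assumptions for Identifiability

Fix densities $\Phi=\{\phi_i\}_{i=1}^K$, called kernels, and let $\mathcal M_\Phi$ be their convex hull. The model of Jain et al. (2020) has three assumptions.

- **Mixing bias:** $f_1$ and the density of the labeled positives both lie in $\mathcal M_\Phi$.
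- **$\phi$-irreducibility:** $a_{f_0}^{\phi_i}=0$ for every $i$.
- **Disjoint kernel support:** the sets $S_i=\mathrm{Supp}(\phi_i)$ are pairwise disjoint.

### Identifiability

For a set of densities $\mathcal P_0$, write

$$\mathcal F(\mathcal P_0)=\{\alpha f_1+(1-\alpha)f_0:(\alpha,f_1,f_0)\in(0,1)\times\mathcal M_\Phi\times\mathcal P_0\}.$$

This is the family $\mathcal F(\mathcal P_0,\mathcal M_\Phi)$ of Jain et al. (2020). It is *identifiable* if each of its members has exactly one parametrization $(\alpha,f_1,f_0)$. The two choices of $\mathcal P_0$ that matter are

$$\mathcal P_\Phi^{\rm all}=\mathcal P_{\mathcal X}\setminus\mathcal M_\Phi
\qquad\text{and}\qquad
\mathcal I_\Phi=\mathcal P_\Phi^{\rm all}\setminus\mathcal F(\mathcal P_\Phi^{\rm all}).$$

For any density $f$, let $\mathcal A(f)$ be the set of $\alpha\in(0,1)$ for which Equation 1 holds with some $f_1\in\mathcal M_\Phi$ and $f_0\in\mathcal P_\Phi^{\rm all}$. Thus $f\in\mathcal F(\mathcal P_\Phi^{\rm all})$ exactly when $\mathcal A(f)\ne\emptyset$.

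As is implicit in the original theorem, we take $\mathcal P_\Phi^{\rm all}\neq\emptyset$, since otherwise both families are empty. Only Statement 4 needs this.

**Theorem 1** (Jain et al. 2020). *Suppose the kernels have disjoint supports. Then:*

1. *The sets $\mathcal F(\mathcal P_\Phi^{\rm all})$ and $\mathcal F(\mathcal I_\Phi)$ coincide.*
2. *$\mathcal F(\mathcal I_\Phi)$ is identifiable: each member has exactly one parametrization $(\alpha^*,f_1^*,f_0^*)\in(0,1)\times\mathcal M_\Phi\times\mathcal I_\Phi$.*
3. *For $f\in\mathcal F(\mathcal P_\Phi^{\rm all})$, with $\alpha^*$ as in Statement 2, $\mathcal A(f)=(0,\alpha^*]$.*
4. *$\mathcal F(\mathcal P_\Phi^{\rm all})$ is not identifiable.*

*Proof.* For every density $h$, define

$$Th=\sum_{i=1}^K a_h^{\phi_i}\phi_i,\qquad m(h)=\int Th=\sum_{i=1}^K a_h^{\phi_i}.$$

By disjointness, $Th=a_h^{\phi_i}\phi_i\le h$ on $S_i$, and $Th=0$ outside the supports. Hence $0\le Th\le h$ and $0\le m(h)\le1$. If $m(h)=1$, then $h=Th\in\mathcal M_\Phi$. Conversely, if $h=\sum_i\gamma_i\phi_i\in\mathcal M_\Phi$, then $a_h^{\phi_i}=\gamma_i$ and $m(h)=1$. Therefore $\mathcal P_\Phi^{\rm all}=\{m<1\}$.

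Suppose Equation 1 holds with $\alpha\in(0,1)$, $f_1=\sum_i\gamma_i\phi_i\in\mathcal M_\Phi$, and any density $f_0$. On $S_i$ we have $f/\phi_i=\alpha\gamma_i+(1-\alpha)f_0/\phi_i$, so $a_f^{\phi_i}=\alpha\gamma_i+(1-\alpha)a_{f_0}^{\phi_i}$. This gives the mixing identity and its integral,

$$Tf=\alpha f_1+(1-\alpha)Tf_0,\qquad m(f)=\alpha+(1-\alpha)m(f_0). \tag{3}$$

We claim that, for every density $f$,

$$\alpha\in\mathcal A(f)\iff 0<\alpha\le m(f)<1. \tag{4}$$

The forward implication is Equation 3 with $0\le m(f_0)<1$. For the converse, take $f_1=Tf/m(f)\in\mathcal M_\Phi$. Since $\alpha f_1\le Tf\le f$, the function $f_0=(f-\alpha f_1)/(1-\alpha)$ is a density. By Equation 3, $m(f)<1$ gives $m(f_0)<1$, which proves the claim.

It follows that

$$\mathcal F(\mathcal P_\Phi^{\rm all})=\{0<m<1\},\qquad \mathcal I_\Phi=\{m=0\}. \tag{5}$$

- **Statement 1.** By Equation 4, every $f\in\mathcal F(\mathcal P_\Phi^{\rm all})$ has a parametrization with $\alpha=m(f)$. Equation 3 then gives $m(f_0)=0$, so $f_0\in\mathcal I_\Phi$. The reverse inclusion holds because $\mathcal I_\Phi\subseteq\mathcal P_\Phi^{\rm all}$.

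- **Statement 2.** If $f_0^*\in\mathcal I_\Phi$, then $m(f_0^*)=0$ and $Tf_0^*=0$. Equations 3 and 1 therefore force

$$\alpha^*=m(f),\qquad f_1^*=\frac{Tf}{m(f)},\qquad f_0^*=\frac{f-Tf}{1-m(f)}. \tag{6}$$

- **Statement 3.** This is Equation 4, since $\alpha^*=m(f)<1$.

- **Statement 4.** By Statement 3, every member of this nonempty family admits infinitely many values of $\alpha$. □

Equation 5 also shows that $f_0\in\mathcal I_\Phi$ if and only if every $a_{f_0}^{\phi_i}$ vanishes. So $\mathcal I_\Phi$ is exactly the set of $\phi$-irreducible densities, which is Lemma 1 of Jain et al. (2020).

## Estimation Formulas

The algorithm of Jain et al. (2020) splits the input space into $K$ cells, estimates a prior in each, and averages the results. It is justified by their second theorem, which is a rescaling of Equation 6.

**Theorem 2** (Jain et al. 2020). *Suppose the kernels have disjoint supports, and let $f\in\mathcal F(\mathcal I_\Phi)$ have the parametrization $(\alpha^*,f_1^*,f_0^*)$ of Theorem 1. Let $B_1,\dots,B_K$ partition $\mathrm{Supp}(f)$, with $S_i\subseteq B_i$, and put*

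$$p_i=\int_{B_i}f,\qquad \psi_i=\frac{f\mathbb 1_{B_i}}{p_i},\qquad \lambda_i^*=a_{\psi_i}^{\phi_i},\qquad \xi_i=\frac{\psi_i-\lambda_i^*\phi_i}{1-\lambda_i^*}.$$

*Then*

$$\alpha^*=\sum_{i=1}^K\lambda_i^*p_i,\qquad
f_1^*=\frac1{\alpha^*}\sum_{i=1}^K\lambda_i^*p_i\phi_i,\qquad
f_0^*=\frac1{1-\alpha^*}\sum_{i=1}^K(1-\lambda_i^*)p_i\xi_i.$$

*If $\lambda_i^*=1$, then $\psi_i=\phi_i$, and the term containing the undefined $\xi_i$ is read as zero.*

*Proof.* On $S_i$ we have $p_i\psi_i=f$, so $\lambda_i^*p_i=a_f^{\phi_i}$. Also, $\sum_i p_i\psi_i=f$. The three sums are therefore $m(f)$, $Tf$, and $f-Tf$, and Equation 6 gives the result. □

## Conclusions and Future Work

Equation 3 replaces each of the separate arguments in the original proof. The $K$-step removal of kernels, with its check that irreducibility survives each step, becomes the single subtraction $f-Tf$. The sign analysis for uniqueness becomes the substitution $Tf_0^*=0$. The limit argument for maximality becomes the inequality $m(f_0)\ge0$. The lemma that keeps the remainder outside $\mathcal M_\Phi$ becomes the observation that $m(f)<1$ implies $m(f_0)<1$.

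Disjointness is used only to ensure that a combination of kernels equals its $i$th term on $S_i$, but it cannot simply be dropped. On three points, take $\phi_1=(\tfrac12,\tfrac12,0)$ and $\phi_2=(0,\tfrac12,\tfrac12)$. The uniform distribution equals both $\tfrac23\phi_1+\tfrac13(0,0,1)$ and $\tfrac23\phi_2+\tfrac13(1,0,0)$, and both remainders are $\phi$-irreducible. Garg, Balakrishnan, and Lipton (2022) describe non-uniqueness of this kind under open set label shift. A natural next step is to bound the ambiguity in the prior when the kernels overlap only slightly.
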